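\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\def\F{\mathbf{F}}
\def\c{\mathbf{c}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\v{\mathbf{v}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\W{\mathcal{W}}
\def\rank{{\rm rank}}

\begin{document}

\title{The List Size of Nearly Square Random $\F_{q^m}$-linear Rank Metric Codes Is Governed by the Divisors of $m$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random $\F_{q^m}$-linear rank metric codes of length $n$, for fixed $q$, when the decoding radius $\rho$ and the ratio $b=\lim n/m\le1$ satisfy $2b\rho<1<b(1+\rho)$. In this range, any fixed rate above $1-2b\rho$ forces exponential lists. We ask how the list size grows as the gap $\epsilon$ to this barrier closes, and find that the answer depends on the arithmetic of $m$. The following statements hold with high probability. Firstly, if $m$ is prime, the list size does not grow at all: it is bounded by a constant depending only on $q,b,\rho$, even when the dimension is only a constant below the barrier. Secondly, if $m$ is a power of two, the list size at a small fixed gap $\epsilon$ is $q^{\Theta(1/\epsilon)}$. So an exponential bound, which is far from tight for $\F_q$-linear codes, is the truth here. Finally, let $m$ be arbitrary, let $b\rho<1/3$, and fix $\epsilon>0$ such that $\rho(1-b\rho)/\epsilon$ is not an integer. Then the list size is $\Theta(q^j)$, with constants independent of $\epsilon$, where $j$ is the largest divisor of $m$ not exceeding $\max\{1,\rho(1-b\rho)/\epsilon\}$.
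\end{abstract}

\section{Introduction}
A rank metric code is a set of $m\times n$ matrices over $\F_q$, in which distance is measured by the rank of the difference \cite{dels,gabi}. Reading each column as an element of $\F_{q^m}$ turns the code into a subset of $\F_{q^m}^n$. The most studied codes, including Gabidulin codes, are linear over this larger field.

A list decoder returns all codewords within distance $\rho n$ of the received word. Ding \cite{ding} showed that when $n/m\to b\le1$, small lists are possible up to the Gilbert-Varshamov rate $(1-\rho)(1-b\rho)$ and not beyond. That paper ends with two questions. One concerns $\F_{q^m}$-linear codes. The other asks for a lower bound on the list size of random codes, which is expected to tend to infinity as the gap to the barrier closes. We study the second question for the codes of the first.

\subsection{Known results}
\begin{itemize}
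\item[(i)] Ding bounded the list size of a random $\F_q$-linear code at gap $\epsilon$ by $\exp(O(1/\epsilon))$. Guruswami and Resch \cite{gr} reduced this to $O_{q,\rho}(1/\epsilon)$. Li and Wootters \cite{lw} showed that uniformly random codes need list size $\Omega(1/\epsilon)$.
\item[(ii)] Guruswami and Resch asked whether random $\F_{q^m}$-linear codes are list decodable, and in particular whether they have list size $O(1/\epsilon)$. The usual argument bounds only the dimension of a list. This gives a list size polynomial in $q^m$; see Liu \cite{liu}.
\item[(iii)] Under divisibility conditions on the parameters, certain Gabidulin codes, and codes containing them, have exponential lists just beyond half the minimum distance \cite{rw,sz}.
\item[(iv)] Random Gabidulin codes reach radius $1-R-\epsilon$ with list size $O(1/\epsilon)$ when $n/m$ is small in terms of $\epsilon$. This is due to Guo, Xing, Yuan and Zhang \cite{gxyz,gxyz2} for large $q$, and to Yuan and Zhu \cite{yz} for every $q$. These results do not cover nearly square matrices.
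\end{itemize}

\subsection{Our results}
Throughout, $q$ is fixed, $0<\rho<1$, $r=\lfloor\rho n\rfloor$, and
\begin{equation}\label{range}
n\le m,\qquad n/m\to b,\qquad 2b\rho<1<b(1+\rho).
\end{equation}
In particular $b>1/2$. The last inequality says that $1-2b\rho$ is below the Gilbert-Varshamov rate. An elementary argument (Proposition \ref{barrier}) shows that $\F_{q^m}$-linear codes cannot pass the rate $1-2r/m$ with small lists. We therefore define the \emph{gap} of a code of dimension $k$ by
$$\epsilon=1-\frac{2r}{m}-\frac kn .$$
Our subject is the list size at a positive gap. Put $\theta=\rho(1-b\rho)$, and let $d_m(x)$ be the largest divisor of $m$ not exceeding $\max\{1,x\}$. Below, $A$ is a constant depending only on $q,b,\rho$. Under (\ref{range}), a random $\F_{q^m}$-linear code has the following properties with high probability.
\begin{itemize}
\item[(i)] If $\epsilon\ge A/n$, its list size is at most $Aq^{d_m(1/\epsilon)}$. For prime $m$ this is a constant independent of $\epsilon$. There is then no tradeoff between the list size and the gap. For $b<1$ and small $\epsilon$, the radius $\rho$ is well beyond the unique decoding radius $(1-R)/2\approx b\rho$.
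\item[(ii)] If $m$ is a power of two and $\epsilon$ is a small constant, its list size is $q^{\Theta(1/\epsilon)}$. Hence the reduction from $\exp(O(1/\epsilon))$ to $O(1/\epsilon)$ cannot be extended to random $\F_{q^m}$-linear codes.
\item[(iii)] If $b\rho<1/3$, and $\epsilon>0$ is a constant with $\theta/\epsilon$ not an integer, its list size lies between $q^{j-1}$ and $Aq^j$, where $j=d_m(\theta/\epsilon)$.
\end{itemize}
The main work is the upper bound. Its constant $A$ is very large, and we give no decoding algorithm.

The proof adapts two known techniques. Lemma \ref{frob} counts zeros with multiplicity, as in Stepanov's method \cite{step} and in the subspace designs of Guruswami and Kopparty \cite{gk}. Lemma \ref{almost} uses Hamidoune's isoperimetric method, in the linear form of Bachoc, Serra and Z\'emor \cite{bsz}, together with Kneser's theorem for fields \cite{hlx}.

\subsection{Organization}
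Section II fixes notation and proves the constraint on the rate. Section III counts the tuples of codewords that can support a long list. Section IV derives the upper and lower bounds for random codes, and Section V lists some open problems.

\section{Preliminary}
\subsection{Rank Metric Codes}
Write $F=\F_{q^m}$. We use $\dim$ for dimension over $F$ and $\dim_q$ for dimension over $\F_q$. The \emph{degree} of an element of $F$ is its degree over $\F_q$, which divides $m$. The rank of $\x\in F^n$ is the $\F_q$-dimension of the span of its coordinates. Multiplying $\x$ by an element of $F^*$ does not change it.

A subspace of $F^n$ is \emph{rational} if it has a basis in $\F_q^n$. Rational subspaces are closed under intersection, and each is stable under taking $q$-th powers of coordinates. The \emph{kernel} of $\x$ is $\{\v\in\F_q^n:\x\v^T=0\}$. The \emph{support} of $\x$ is the annihilator of its kernel in $F^n$. It is a rational subspace of dimension $\rank(\x)$ containing $\x$.

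The space $\F_q^n$ has at most $4q^{w(n-w)}$ subspaces of dimension $w$. At most $4q^{D}$ vectors of $F^n$ have rank at most $r$, where $D=r(m+n-r)$; see \cite{ding}.

For $\F_q$-subspaces $V,V'$ of a vector space over $F$, put $\Delta(V,V')=\dim_q(V+V')-\dim_q(V\cap V')$. This is a metric, invariant under multiplication by $F^*$. For an $\F_q$-subspace $\Lambda\subseteq F$, let $V\Lambda$ be the $\F_q$-span of all products.

\begin{lem}\label{kneser}
Let $V,\Lambda$ be nonzero $\F_q$-subspaces of $F$. Suppose that $\Lambda$ contains $1$ and an element of degree at least $f$. Then $\dim_qV\Lambda\ge f$ or $\dim_qV\Lambda\ge\dim_qV+\frac12\dim_q\Lambda$.
\end{lem}
\begin{proof}
Let $E=\{x\in F:xV\Lambda\subseteq V\Lambda\}$, which is a subfield. The theorem of Hou, Leung and Xiang \cite{hlx} (see also \cite{bsz}) says that $\dim_qV\Lambda\ge\dim_qV+\dim_q\Lambda-\dim_qE$. Applied to $VE$ and $\Lambda E$, it gives
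$$\dim_qV\Lambda\ge\dim_qVE+\dim_q\Lambda E-\dim_qE.$$
If $\Lambda\subseteq E$, then $\dim_qV\Lambda\ge\dim_qE\ge f$. Otherwise $\dim_q\Lambda E\ge2\dim_qE$, and the second bound follows.
\end{proof}

\subsection{List Decoding}
\begin{defn}
The list size $L(C)$ of $C\subseteq F^n$ is the maximum, over $\y\in F^n$, of the number of $\c\in C$ with $\rank(\y-\c)\le r$.
\end{defn}
A \emph{random code} is a uniformly random $k$-dimensional $F$-subspace of $F^n$. It contains $\ell$ given independent vectors with probability at most
\begin{equation}\label{prob}
q^{-\ell m(n-k)}=q^{-\ell(2rn+\epsilon mn)}.
\end{equation}
Both of our constructions of long lists use the identity
\begin{equation}\label{ident}
\x_0-\frac{\x_0+\beta\x_1}{1+p\beta}=\frac{\beta}{1+p\beta}\,(p\x_0-\x_1).
\end{equation}
The first construction takes $p$ from a space of low degree polynomials in a generator of $F$. Such spaces are the standard examples of small products in field extensions \cite{vosper}.

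\begin{prop}\label{barrier}
Let $2r\le m$. Every $F$-linear code $C\subseteq F^n$ with gap $\epsilon<0$ has $L(C)\ge q^{|\epsilon|m/2}$.
\end{prop}
\begin{proof}
Let $\alpha$ have degree $m$, and let $P_s$ be the $\F_q$-span of $1,\alpha,\dots,\alpha^{s-1}$. Put $s=\lfloor(n-k)m/(2n)\rfloor+1\le r$ and $\beta=\alpha^s$. Since $mk+2sn>mn$, some nonzero $\c\in C$ has all its coordinates in $P_{2s}$. Write $\c=\x_0+\beta\x_1$ with $\x_0,\x_1\in P_s^n$.

For $p\in P_{r-s+1}$, the elements $1+p\beta$ are nonzero and distinct, and $p\x_0-\x_1\in P_r^n$. By (\ref{ident}), the codewords $\c/(1+p\beta)$ are within distance $r$ of $\x_0$. Finally, $r-s+1\ge|\epsilon|m/2$.
\end{proof}

\section{Counting Lists}
By (\ref{range}) we may fix $0<\gamma<1/10$ such that, for large $n$,
\begin{equation}\label{gamma}
10\gamma n\le r\le m-r\le(1-10\gamma)n .
\end{equation}
In particular $m\le2n$ and $D\le2rn-10\gamma rn$. Constants in $O(\cdot)$ depend only on $q,b,\rho$ and on the parameters $\ell,N$ below, which will be bounded in terms of $q,b,\rho$.

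By (\ref{prob}), we want to show that at most about $q^{2\ell rn}$ tuples of $\ell$ codewords can support a long list. For $\ell\ge2$ there is room to spare. For $\ell=1$ we can afford a loss of only $O(n)$ in the exponent, apart from the contribution of subfields.

\subsection{Two Algebraic Lemmas}
\begin{lem}\label{frob}
For every $\delta>0$ there is $N_1(\delta)$, depending only on $q$ and $\delta$, with the following property. Let $N\ge N_1(\delta)$, let $\lambda_1,\dots,\lambda_N\in F$ be distinct, and let $U_1,\dots,U_N\subseteq F^n$ be rational. Let $\Y$ be a set of pairs $(\z_0,\z_1)$ with $\z_0+\lambda_i\z_1\in U_i$ for all $i$. Suppose that the span $W$ of all these $\z_0$ and $\z_1$ lies in a rational subspace of dimension at most $t$. Then $\dim(W+U_i)/U_i\le\delta t$ for at least $2N/3$ indices $i$.
\end{lem}
\begin{proof}
Let $Y_0,Y_1$ be the matrices whose columns are the vectors $\z_0$ and $\z_1$, respectively. Put $Y=Y_0+xY_1$, where $x$ is an indeterminate. Let $Y^{[j]}$ be the entrywise $q^j$-th power of $Y$, and let $t_j$ be the rank of $M_j=[Y^{[1]},\dots,Y^{[j]}]$ over $F(x)$. Then $0=t_0\le t_1\le\cdots\le t$. The matrix $[Y,M_j]$ has rank $t_{j+1}$, because its entrywise $q$-th power is $M_{j+1}$. Put $e=\lceil12/\delta\rceil$ and choose $j<e$ with $t_{j+1}-t_j\le t/e$.

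The entries of $M_j$ lie in $F(x^q)$. So there is a matrix $\Pi$ over $F(x^q)$ whose kernel is the column space of $M_j$. Then $\Pi Y=G_1G_2$, where $G_1$ has at most $t/e$ columns. The derivative of $\Pi$ is zero, so differentiation gives $\Pi Y_1=G_1'G_2+G_1G_2'$. Thus the columns of $\Pi Y_0$ and $\Pi Y_1$ lie in the column space of $[G_1,G_1']$. It follows that $[Y_0,Y_1,M_j]$ has rank at most $t_j+2t/e$. This bound persists at $x=\lambda_i$.

The columns of $M_j(\lambda_i)$ lie in $U_i$, since $U_i$ is rational. Hence
$$\dim(W+U_i)/U_i\le 2t/e+\bigl(t_j-\rank M_j(\lambda_i)\bigr).$$
A nonzero $t_j\times t_j$ minor of $M_j$ has degree at most $tq^e$. It vanishes at $\lambda_i$ to order at least $t_j-\rank M_j(\lambda_i)$. Summing over $i$, we get
$$\sum_i\dim(W+U_i)/U_i\le t(2N/e+q^e).$$
This is at most $\delta tN/3$ when $N\ge6q^e/\delta$. Markov's inequality finishes the proof.
\end{proof}

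We will combine this lemma with the inequality
\begin{equation}\label{cap}
\dim W\le\dim\bigcap_{i\in J}U_i+\sum_{i\in J}\dim(W+U_i)/U_i .
\end{equation}
The next lemma is where the subfields of $F$ enter.

\begin{lem}\label{almost}
For every $\delta>0$ there are $c,f_0,N_2$, depending only on $q$ and $\delta$, with the following property. Let $S$ be an $\F_q$-subspace of a finite dimensional $F$-space, with $\dim_qS\le r$, and let $u\ge0$. Suppose that $\Delta(S,\mu S)\le4u$ for at least $N_2$ elements $\mu\in F^*$, one of which has degree at least $f\ge f_0$. Then some $F$-subspace $H$ satisfies
$$\dim H\le\delta u+r/f,\qquad \dim_q(S+H)/H\le cu .$$
\end{lem}
\begin{proof}
Put $B=\lceil9/\delta\rceil$, $c=B4^B$, $f_0=5cB$ and $N_2=Bq^{(c+1)(B+1)}+1$. Let $\alpha$ be the given element of degree at least $f>c$. A nonzero $Q\in\F_q[x,y]$ of degrees at most $c$ in $x$ and $B$ in $y$ has $Q(\alpha,y)\ne0$. So $Q(\alpha,\mu)=0$ for at most $B$ values of $\mu$. Hence we can choose one of the given $\mu$ so that the elements $\alpha^a\mu^j$ with $0\le a\le c$, $0\le j\le B$ are independent over $\F_q$. Let $\Lambda$ be their span, so that $\dim_q\Lambda>cB$.

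For an $\F_q$-subspace $V$, put $\partial V=\dim_q(V+\alpha V)-\dim_qV$. This quantity is invariant under multiplication by $F^*$, and $\partial S\le2u$. It also satisfies
$$\partial(V+V')+\partial(V\cap V')\le\partial V+\partial V',\qquad \partial(V+\alpha V)\le\partial V .$$
The first inequality holds because $(V\cap V')+\alpha(V\cap V')\subseteq(V+\alpha V)\cap(V'+\alpha V')$. The second holds because multiplication by $\alpha$ maps $(V+\alpha V)/V$ onto $(V+\alpha V+\alpha^2V)/(V+\alpha V)$.

Let $\phi(s)=\min\{\partial V:\Delta(V,S)\le s\}$, a nonincreasing function with values in $[0,2u]$. Among the numbers $s=(2^{i+1}-2)u$ with $0\le i<2B$, there is one with $\phi(s)-\phi(2s+2u)\le u/B$. Note that $s+2u\le4^Bu$. Choose $V$ attaining $\phi(s)$.

We have $\Delta(V,\mu V)\le2s+4u$, so $V\cap\mu^{-1}V$ has codimension at most $s+2u$ in $V$. Put $V_j=V+\mu V+\dots+\mu^jV$. Then $V_j\cap\mu^{j+1}V=\mu^{j+1}V^*$ for some $V^*$ with $V\cap\mu^{-1}V\subseteq V^*\subseteq V$. In particular $\Delta(V^*,S)\le2s+2u$, so $\partial V^*\ge\partial V-u/B$. Therefore
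$$\dim_qV_{j+1}\le\dim_qV_j+4^Bu,\qquad \partial V_{j+1}\le\partial V_j+u/B .$$
This gives $\dim_qV_B\le\dim_qV+cu$ and $\partial V_B\le3u$. Since $V\Lambda=V_B+\alpha V_B+\dots+\alpha^cV_B$, we obtain
\begin{equation}\label{growth}
\dim_qV\Lambda\le\dim_qV+4cu\le r+5cu .
\end{equation}

Let $H$ be the $F$-span of $V$. Then $\dim_q(S+H)/H\le s\le cu$. Choose a basis of $H$ inside $V$, and let $0=H_0\subset H_1\subset\cdots$ be the associated flag. Identify $H_i/H_{i-1}$ with $F$. Let $G_i$ and $\widetilde G_i$ be the images of $V\cap H_i$ and $V\Lambda\cap H_i$ in this quotient. Then $G_i\ne0$ and $\widetilde G_i\supseteq G_i\Lambda\supseteq G_i$. Also $\sum_i\dim_qG_i=\dim_qV$ and $\sum_i\dim_q\widetilde G_i=\dim_qV\Lambda$.

By Lemma \ref{kneser}, each $i$ satisfies $\dim_q\widetilde G_i\ge f$ or $\dim_q\widetilde G_i\ge\dim_qG_i+cB/2$. By (\ref{growth}), the first case occurs at most $(r+5cu)/f\le r/f+u/B$ times, and the second at most $8u/B$ times. Hence $\dim H\le r/f+9u/B$.
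\end{proof}

\subsection{Admissible Matrices}
Fix points $\lambda_1,\dots,\lambda_N\in F^\ell$ and put $a_i=(1,\lambda_i)$. The points are in \emph{general position} if every set of at most $\ell+1$ of them is affinely independent.

\begin{defn}
A matrix $X\in F^{(\ell+1)\times n}$ with rows $\x_0,\dots,\x_\ell$ is admissible if $\rank(a_iX)\le r$ for all $i$. Its tail is $(\x_1,\dots,\x_\ell)$.
\end{defn}

For admissible $X$, let $K_i$ and $U_i$ be the kernel and the support of $a_iX$. For $J\subseteq[N]$ put
$$\X_J=\{Z\in F^{(\ell+1)\times n}:a_iZ\in U_i\text{ for all }i\in J\},\qquad h_J=\dim\X_J,\qquad w_J=\dim\bigcap_{i\in J}U_i .$$
We call $\X=\X_{[N]}$ the \emph{solution space} of $X$ and write $h=\dim\X$. It contains $X$. The space $\X_J$ is the common kernel of the linear forms $Z\mapsto a_iZ\v^T$ with $i\in J$ and $\v\in K_i$.

We count tails by first counting solution spaces. For $n'\le n$, regard $\F_q^{n'}$ as the span of the first $n'$ unit vectors, and put $K_i'=K_i\cap\F_q^{n'}$.

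\begin{lem}\label{encode}
Fix $J\subseteq[N]$ and integers $n',w,g,h$. Consider the admissible $X$ with $\dim\X=h$ such that
\begin{itemize}
\item[(a)] some subspace $P\subseteq\F_q^{n'}$ of dimension $n'-w$ contains $K_i'$ for all $i\in J$;
\item[(b)] the forms with $i\in J$ and $\v\in K_i'$ span a space of dimension $g$.
\end{itemize}
These matrices have at most $q^{((\ell+1)n-h)r-w(g-n'+w)+O(n)}$ distinct solution spaces.
\end{lem}
\begin{proof}
There are at most $4q^{w(n'-w)}$ choices of $P$; fix one. Put $g^*=(\ell+1)n-h$. Call a sequence of $g^*$ pairs $(i,\v)$ a \emph{certificate} for $X$ if its forms are independent, its first $g$ pairs have $i\in J$ and $\v\in K_i'$, and its other pairs have $\v\in K_i$. A certificate determines $\X$.

Build a certificate one pair at a time. At each step, some permitted index $i$ supplies a form outside the current span. For that index, the vectors whose forms lie in the span make up a proper $\F_q$-subspace of $K_i'$ or $K_i$. Since $\dim_qK_i'\ge n'-r$ and $\dim_qK_i\ge n-r$, the matrix $X$ has at least $2^{-g^*}q^{g(n'-r)+(g^*-g)(n-r)}$ certificates.

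In total there are at most $N^{g^*}q^{g(n'-w)+(g^*-g)n}$ sequences whose first $g$ vectors lie in $P$. The quotient of these two numbers is $q^{g^*r-gw+O(n)}$.
\end{proof}

The proof works for any number of columns. Taking $J=\emptyset$ and $w=g=0$ gives a bound with no conditions (a) and (b).

Call a nonempty $J\subseteq[N]$ a \emph{core} of $X$ if $h_J\le2w_J+(\ell-1)r+\gamma^2n$.

\begin{lem}\label{core}
\begin{itemize}
\item[(i)] There is $N_3(\ell)$, depending only on $q,\gamma,\ell$, such that for every admissible $X$, every set of $N_3(\ell)$ points in general position contains a core.
\item[(ii)] The admissible matrices having a core $J$ with $w_J=w$ have at most
$$q^{2\ell rn-10\gamma n(w+(\ell-1)r)+2\gamma^2n^2+O(n)}$$
distinct tails.
\end{itemize}
\end{lem}
\begin{proof}
(i) Put $s=\lceil4/\gamma^2\rceil$, $M_0=1$ and $M_{j+1}=\ell+\max\{2M_j,N_1(\gamma^2/(4M_j))\}$. Let $N_3(\ell)=M_s$. Within the given set, let $\omega_j$ be the maximum of $w_J$ over $|J|=M_j$. This sequence is nonincreasing, so $\omega_j-\omega_{j+1}\le\gamma^2n/4$ for some $j<s$. Choose $J$ with $|J|=M_{j+1}$ and $w_J=\omega_{j+1}$, and choose $J_0\subset J$ with $|J_0|=\ell-1$. Put
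$$\Y=\{Z\in\X_J:a_iZ=0\text{ for all }i\in J_0\}.$$
Then $h_J\le\dim\Y+(\ell-1)r$.

Complete $\{a_i:i\in J_0\}$ to a basis of $F^{\ell+1}$ by vectors $a',a''$. An element $Z\in\Y$ is determined by the pair $(a'Z,a''Z)$. Modulo the span of $\{a_i:i\in J_0\}$, all but at most one of the other $a_i$ are nonzero multiples of vectors $a'+\mu_ia''$. The $\mu_i$ are distinct, by general position.

Apply Lemma \ref{frob} to these pairs with $t=n$. It gives $M_j$ indices with $\dim(W+U_i)/U_i\le\gamma^2n/(4M_j)$. By (\ref{cap}),
$$\dim W\le\omega_j+\gamma^2n/4\le w_J+\gamma^2n/2 .$$
Since $\dim\Y\le2\dim W$, the set $J$ is a core.

(ii) Fix $J$ and $h_J$. Apply Lemma \ref{encode} to the points indexed by $J$, with $n'=n$, $P=\sum_{i\in J}K_i$ and $g=(\ell+1)n-h_J$. The space $\X_J$ contains every matrix with zero tail and first row in $\bigcap_{i\in J}U_i$. So its tails form a space of dimension at most $h_J-w$. Up to $O(n)$, the logarithm to base $q$ of the number of tails is therefore at most
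$$w(n-w)+((\ell+1)n-h_J)(r-w)+m(h_J-w).$$
This increases with $h_J$. Substituting $h_J=2w+(\ell-1)r+\gamma^2n$ bounds it by
$$2rn-w(n+2r-m-w)+(\ell-1)D+\gamma^2nm .$$
Now use $w\le r$ and (\ref{gamma}).
\end{proof}

\subsection{Lists on a Line}
Now let $\ell=1$. For distinct $\lambda_1,\dots,\lambda_N\in F$ and $i\ge4$, define the cross-ratios
$$\mu_i=\frac{(\lambda_i-\lambda_2)(\lambda_1-\lambda_3)}{(\lambda_i-\lambda_3)(\lambda_1-\lambda_2)} .$$
They are nonzero and distinct.

\begin{prop}\label{line}
There are constants $N$ and $f_0$, depending only on $q$ and $\gamma$, with the following property. If $\mu_4$ has degree at least $f\ge f_0$, then the admissible matrices have at most $q^{2rn+r(m-r)/f+O(n)}$ distinct tails.
\end{prop}
\begin{proof}
Put $N_0=N_3(1)$, $\kappa=\gamma/(10N_0)$ and $\delta=\gamma\kappa$. Let $c,f_0,N_2$ be given by Lemma \ref{almost} for this $\delta$. Let
$$N=\max\Bigl\{N_2+3,\ 3N_0,\ N_1(\delta/N_0),\ N_1\bigl(\delta/(2(c+2)N_0)\bigr)\Bigr\},$$
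and put $\nu=\lfloor\gamma n/N_0\rfloor$ and $n'=n-\nu$. We may assume that $n$ is large. The sets $J$ and the integer parameters introduced below take only polynomially many values, so we may treat them as fixed.

\emph{Step 1: two reductions.} Call $X$ \emph{aligned} if $K_i+\F_q^{n'}=\F_q^n$ for all $i$. Equivalently, deleting the last $\nu$ coordinates is injective on each $U_i$.

Let $G\in{\rm GL}_n(\F_q)$ be uniformly random. For admissible $X$, the matrix $XG$ is admissible. It fails to be aligned with probability at most $Nq^{r-n'}\le1/2$, by a union bound over the hyperplanes containing some $K_i$. The set of tails is invariant under ${\rm GL}_n(\F_q)$. Hence at least half of all tails come from aligned matrices, and we count only these.

Suppose that $h_J>3\gamma n$ for some $J$ with $|J|=N_0$. A core $J'\subseteq J$ has $h_{J'}\ge h_J$, and so $w_{J'}>\gamma n$. By Lemma \ref{core}(ii), such matrices have at most $q^{2rn}$ tails. We may therefore assume that
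\begin{equation}\label{small}
h_J\le3\gamma n\qquad\text{whenever }|J|=N_0 .
\end{equation}

\emph{Step 2: an almost invariant subspace.} Let $\X^*$ be the dual of $\X$. For $\v\in\F_q^n$, let $\xi_0(\v),\xi_1(\v)\in\X^*$ send a matrix with rows $\z_0,\z_1$ to $\z_0\v^T$ and $\z_1\v^T$, respectively. Put
$$S_i=\{\xi_0(\v)+\lambda_i\xi_1(\v):\v\in\F_q^n\},\qquad
\W=\{(\zeta_0,\zeta_1)\in(\X^*)^2:\zeta_0+\lambda_i\zeta_1\in S_i\text{ for all }i\}.$$
The map defining $S_i$ vanishes on $K_i$, so $\dim_qS_i\le r$. The $\F_q$-space $\W$ contains every pair $(\xi_0(\v),\xi_1(\v))$, and it embeds in $S_1\times S_2$. Define
$$u=2r-\dim_q\W,\qquad\text{so that }0\le u\le2n .$$

The space $V_j=\{\zeta_1:(-\lambda_j\zeta_1,\zeta_1)\in\W\}$ has $\dim_qV_j\ge\dim_q\W-r=r-u$. For $i\ne j$ we have $(\lambda_i-\lambda_j)V_j\subseteq S_i$, and hence $\Delta(S_i,(\lambda_i-\lambda_j)V_j)\le u$. It follows that
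\begin{equation}\label{close}
\Delta\Bigl(S_i,\ \frac{\lambda_i-\lambda_j}{\lambda_1-\lambda_j}S_1\Bigr)\le2u\qquad(j\ne1,i).
\end{equation}
Taking $j=2$ and $j=3$ gives $\Delta(S_1,\mu_iS_1)\le4u$ for all $i\ge4$. By Lemma \ref{almost}, there is an $F$-subspace $H\subseteq\X^*$ with $\dim H\le\delta u+r/f$ and $\dim_q(S_1+H)/H\le cu$. By (\ref{close}), also $\dim_q(S_2+H)/H\le(c+2)u$.

Let $\Y\subseteq\X$ be the annihilator of $H$, and let $W$ be the span of the rows of its elements. The vectors $\v$ with $\xi_0(\v),\xi_1(\v)\in H$ form a subspace of $\F_q^n$ of codimension at most $2(c+2)u$, and they annihilate $W$. So $W$ lies in a rational subspace of dimension at most $2(c+2)u$.

\emph{Step 3: dimension bounds.} Let $X'$ consist of the first $n'$ columns of $X$. Let $U_i'$ be its supports and $\X'$ its solution space, of dimension $h'$. Let $W'$ be the span of the rows of the elements of $\X'$. Apply Lemma \ref{frob} to both $\Y$ and $\X'$. At least $N/3\ge N_0$ indices satisfy both
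$$\dim(W+U_i)/U_i\le\delta u/N_0\qquad\text{and}\qquad\dim(W'+U_i')/U_i'\le\delta n/N_0 .$$
Let $J$ consist of $N_0$ such indices, and put $w=\dim\bigcap_{i\in J}U_i'$. Since $X$ is aligned, $w_J\le w$. By (\ref{cap}), $\dim W\le w+\delta u$ and $\dim W'\le w+\delta n$.

Let $\tau\le h$ be the dimension of the space of tails of $\X$. As $\Y$ has codimension $\dim H$ in $\X$, we obtain
\begin{equation}\label{dims}
\tau\le w+2\delta u+r/f,\qquad h\le2w+3\delta u+r/f,\qquad h'\le2w+2\delta n .
\end{equation}

\emph{Step 4: the case $w\ge\kappa u$.} Apply Lemma \ref{encode} with $P=\sum_{i\in J}K_i'$, which has dimension $n'-w$. Each $K_i'$ has codimension at most $\nu$ in $K_i$. So (\ref{small}) gives
$$g\ge2n-h_J-N_0\nu\ge2n-4\gamma n .$$
Each solution space has $q^{m\tau}$ tails. Up to $O(n)$, the logarithm of the number of tails is thus at most
\begin{align*}
(2n-h)r-(1-4\gamma)nw+m\tau
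&\le2rn-(1-4\gamma)nw+(m-r)\tau\\
&\le2rn-6\gamma nw+2\delta un+r(m-r)/f\\
&\le2rn+r(m-r)/f .
\end{align*}
Here we used $\tau\le h$, then (\ref{gamma}) and (\ref{dims}), and finally $\delta u\le\gamma w$.

\emph{Step 5: the case $w<\kappa u$.} Now $h'\le5\kappa n$ by (\ref{dims}), while $\nu\ge9\kappa n$. For $[n']\subseteq I\subseteq[n]$, let $\X^I$ be the solution space of the submatrix of $X$ with columns in $I$. Since $X$ is aligned, deleting columns gives injections $\X\to\X^I\to\X'$.

For $Z'\in\X'$, each vector $a_iZ'$ extends uniquely to a vector of $U_i$. The matrix $Z'$ lies in the image of $\X^I$ exactly when, for each $t\in I\setminus[n']$, the $t$-th coordinates of these extensions equal $(z_0+\lambda_iz_1)_{i\in[N]}$ for some $z_0,z_1\in F$. Each $t$ imposes its own linear condition on $Z'$. At most $h'$ of these conditions already cut out the image of $\X$. So there is a set $I$ for which $\X\to\X^I$ is bijective and
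$$n-|I|\ge\nu-h'\ge4\kappa n .$$

Identify $\X$ with $\X^I$. By alignment, $S_i$ is already obtained from the vectors $\v\in\F_q^{n'}$. Hence $\X^I$ determines all the $S_i$, and therefore $\W$. To recover $\X$ from $\X^I$, it suffices to give $(\xi_0(\v),\xi_1(\v))\in\W$ for each of the $n-|I|$ remaining unit vectors $\v$.

There are at most $2^n$ sets $I$. By Lemma \ref{encode}, there are at most $q^{(2|I|-h)r+O(n)}$ spaces $\X^I$. Up to $O(n)$, the logarithm of the number of tails is thus at most
\begin{align*}
(2|I|-h)r+(2r-u)(n-|I|)+mh
&\le2rn-4\kappa nu+(m-r)h\\
&\le2rn-4\kappa nu+(2\kappa+3\delta)nu+r(m-r)/f\\
&\le2rn+r(m-r)/f .
\end{align*}
The two cases together prove the proposition.
\end{proof}

\section{Random $\F_{q^m}$-linear Rank Metric Codes}
We begin with the upper bound. Recall that $\theta=\rho(1-b\rho)$.

\begin{thm}\label{upper}
Assume (\ref{range}). There is a constant $A=A(q,b,\rho)$ with the following property. For every $\eta>0$ there is $A_\eta=A_\eta(q,b,\rho)$ such that, for all large $n$, a random $\F_{q^m}$-linear code $C$ with gap $\epsilon\ge A_\eta/n$ satisfies
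$$L(C)\le A\,q^{\,d_m((\theta+\eta)/\epsilon)}$$
with probability at least $1-q^{-n}$.
\end{thm}
\begin{proof}
Let $N,f_0$ be as in Proposition \ref{line}. Put $f=\max\{f_0,\lceil(\theta+\eta)/\epsilon\rceil\}$ and $\ell_0=\lceil1/\gamma^2\rceil$. Consider three kinds of point configurations.
\begin{itemize}
\item[(1)] $\ell=\ell_0$, with $\ell_0+1$ affinely independent points. An admissible $X$ is determined by the vectors $a_iX$. So there are at most $(4q^D)^{\ell_0+1}\le q^{2\ell_0rn-n^2}$ tails.
\item[(2)] $2\le\ell<\ell_0$, with $N_3(\ell)$ points in general position. By Lemma \ref{core} and (\ref{gamma}), there are at most $q^{2\ell rn-\gamma^2n^2}$ tails.
\item[(3)] $\ell=1$, with $N$ distinct points such that $\mu_4$ has degree at least $f$. We have $r(m-r)\le(\theta+\eta/2)mn$ for large $n$. By Proposition \ref{line}, there are at most $q^{2rn+(1-\eta')\epsilon mn+O(n)}$ tails, where $\eta'=\eta/(2\theta+2\eta)$.
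\end{itemize}
There are $q^{O(n)}$ configurations in all. By (\ref{prob}), the probability that $C$ contains a linearly independent tail of one of them is at most
$$q^{-\gamma^2n^2+O(n)}+q^{-\eta'\epsilon mn+O(n)} .$$
This is at most $q^{-n}$ when $A_\eta$ and $n$ are large. Suppose that $C$ contains no such tail.

Fix $\y$, and let $\mathcal L$ be the set of codewords within distance $r$ of $\y$. Let $\c_0+{\rm span}(\x_1,\dots,\x_\ell)$ be an $\ell$-dimensional affine subspace of $C$. The points of $\mathcal L$ in it have coordinates $\lambda_i\in F^\ell$. For these points, the matrix with rows $\c_0-\y,\x_1,\dots,\x_\ell$ is admissible, and its tail is an independent tuple in $C$. So the points contain no configuration of kind (1), (2) or (3).

Let $L_\ell$ be the largest number of points of $\mathcal L$ in an affine subspace of $C$ of dimension at most $\ell$. By (1), $|\mathcal L|=L_{\ell_0-1}$.

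Suppose that a line contains at least $N$ points of $\mathcal L$, and fix three of them. By (3), every other point has a cross-ratio of degree less than $f$. This degree divides $m$. So it is less than $f_0$ or at most $j=d_m((\theta+\eta)/\epsilon)$. Hence $L_1\le N+q^{f_0}+2q^j$.

For $2\le\ell<\ell_0$, take a maximal set of points of $\mathcal L$ in general position in a given $\ell$-dimensional affine subspace. By (2), it has fewer than $N_3(\ell)$ points. Every point of $\mathcal L$ in that subspace lies in the affine span of at most $\ell$ of them. Thus $L_\ell\le2^{N_3(\ell)}L_{\ell-1}$. Multiplying these bounds gives $|\mathcal L|\le Aq^j$.
\end{proof}

The next theorem shows that small subfields do produce long lists. Put $\theta'=\theta$ if $b\rho<1/3$, and $\theta'=\rho(1-2b\rho)$ otherwise.

\begin{thm}\label{lower}
Assume (\ref{range}). Fix an integer $j\ge2$ and a constant $\epsilon_0<\theta'/j$. If $j$ divides $m$, then a random $\F_{q^m}$-linear code $C$ with gap at most $\epsilon_0$ satisfies $L(C)\ge q^j+1$ with probability $1-o(1)$.
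\end{thm}
\begin{proof}
Put $Q=q^j$, $E=\F_Q$, $M=m/j$ and $v=\lfloor r/j\rfloor$. Let $\beta\in F$ have degree $m$. Put $s=3$ if $b\rho<1/3$, and $s=2$ otherwise. Then $sv<M$ for large $n$.

Call $(p_1,\dots,p_v)\in F^v$ \emph{good} if the elements $\beta^ap_i$, with $0\le a<s$ and $1\le i\le v$, are independent over $E$. Choose the $p_i$ in turn. A choice fails only if $\varphi(\beta)p_i$ lies in the span of the earlier elements, for some nonzero $\varphi\in E[x]$ of degree less than $s$. So at most $Q^{sv}\le Q^M/2$ choices fail at each step, and there are at least $(Q^M/2)^v$ good tuples.

For a good tuple, let $V$ be the $E$-span of the $p_i$, and put $U=V\oplus\beta V$. Each $U$ arises from at most $Q^{2v^2}$ tuples. If $s=3$, then $V=U\cap\beta^{-1}U$, so $U$ arises from at most $Q^{v^2}$ tuples. In both cases we get at least $q^{\theta'mn/j-o(n^2)}$ distinct spaces $U$.

Since $2v\le n$, at least $Q^{2vn}/4=q^{2rn-O(n)}$ vectors of $U^n$ have coordinates that span $U$ over $E$. Let $\Gamma$ be the set of all these vectors, for all $U$. They span at least
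$$|\Gamma|/q^m\ge q^{2rn+\theta'mn/j-o(n^2)}$$
distinct one-dimensional $F$-subspaces. Each of these lies in $C$ with the same probability $\pi\ge\frac12q^{-2rn-\epsilon_0mn}$. Two distinct ones lie in $C$ with probability at most $\pi^2$. The expected number in $C$ tends to infinity. So by Chebyshev's inequality, $C$ contains some $\c\in\Gamma$ with probability $1-o(1)$.

Write $\c=\x_0+\beta\x_1$ with $\x_0,\x_1\in V^n$. For $p\in E$ we have $p\x_0-\x_1\in V^n$, and $\dim_qV\le r$. By (\ref{ident}), the zero word and the $q^j$ distinct codewords $\c/(1+p\beta)$ are all within distance $r$ of $\x_0$.
\end{proof}

\begin{cor}
Assume (\ref{range}), and let $C$ be a random $\F_{q^m}$-linear code of dimension $k$. There is $A=A(q,b,\rho)$ such that each of the following holds with probability $1-o(1)$.
\begin{itemize}
\item[(i)] If $\epsilon\ge A/n$, then $L(C)\le Aq^{d_m(1/\epsilon)}$. In particular, if $m$ is prime and $k\le n-2rn/m-A$, then $L(C)\le Aq$.
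\item[(ii)] If $m$ is a power of two and $\epsilon\to\epsilon_0\in(0,\theta'/2)$, then $q^{\theta'/(2\epsilon_0)}\le L(C)\le Aq^{1/\epsilon_0}$.
\item[(iii)] If $b\rho<1/3$ and $\epsilon\to\epsilon_0>0$, where $\theta/\epsilon_0$ is not an integer, then $q^{j-1}\le L(C)\le Aq^j$ for $j=d_m(\theta/\epsilon_0)$.
\end{itemize}
\end{cor}
\begin{proof}
For (i), take $\eta=1-\theta$ in Theorem \ref{upper}, and enlarge $A$ so that $A\ge\max\{A_\eta,2\}$. Then $1/\epsilon<m$, so $d_m(1/\epsilon)=1$ when $m$ is prime.

The upper bounds in (ii) and (iii) follow from Theorem \ref{upper} with $\eta$ small. For the lower bound in (ii), apply Theorem \ref{lower} to the largest power of two less than $\theta'/\epsilon_0$. In (iii), the lower bound is trivial when $j=1$. Otherwise apply Theorem \ref{lower} to $j$, which takes only finitely many values.
\end{proof}

\begin{rem}{\rm
For prime $m$, the transition is sharp to within a constant number of dimensions. A random code has bounded lists at dimension $\lfloor n-2rn/m-A\rfloor$. By Proposition \ref{barrier}, every $\F_{q^m}$-linear code of dimension $n-2rn/m+t$ with $t>0$ has list size at least $q^{t/2}$.}
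\end{rem}

\begin{rem}{\rm
Theorem \ref{lower} concerns random codes, and it cannot be extended to all $\F_{q^m}$-linear codes when $n=m$. In that case a Gabidulin code of dimension $n-2r$ has gap zero and list size one.}
\end{rem}

\section{Conclusion}
For $2b\rho<1<b(1+\rho)$, the only source of unbounded lists in a random $\F_{q^m}$-linear code near the barrier is a subfield $\F_{q^j}$ with $j=O(1/\epsilon)$. Without such subfields, the list size is independent of the gap. When they are plentiful, it is exponential in $1/\epsilon$. Three questions are not settled here.
\begin{itemize}
\item[(1)] How does the list size of a random $\F_{q^m}$-linear code depend on the gap when $b(1+\rho)\le1$?
\item[(2)] For $b\rho\ge1/3$, the thresholds $\theta/j$ and $\theta'/j$ in our two theorems differ by a constant factor. At exactly which gap does the subfield $\F_{q^j}$ begin to produce lists?
\item[(3)] Let $b<1$ and let $m$ be a power of two. Can a carefully chosen $\F_{q^m}$-linear code approach the barrier with bounded lists?
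\end{itemize}

\end{document}
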